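\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{ex}{Example}
\newtheorem*{asmp}{Model Assumptions}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\uPi}{\mathsf{\Pi}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Rq}{\mathcal{R}^{\mathrm q}}
\newcommand{\Ro}{\mathcal{R}^{\mathrm o}}

\title{Exponentially reliable decision-making with possibilistic inferential models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A possibilistic inferential model (IM) assesses an action by the Choquet integral of its loss. Martin, Prim and Williams showed that the probability of some action being assessed at less than $\alpha$ times its true loss is at most $\alpha$. Here we show that, in log-concave models, this probability is exponentially small. For every exponential family with a $d$-dimensional log-concave sufficient statistic, and simultaneously for all $p$th-power norm losses in the natural parameter, it is at most $\exp\{-d(c\alpha^{-1/p}-2)\}$, with $c$ universal. The exponent has the optimal order in both $d$ and $\alpha$. Exponential bounds also hold for the stronger, quasi-oracle forms of their theorem. In log-concave location and regression models with known scale, we determine the worst case over all dimensions. It is $\exp\{-(\kappa_p+o(1))\alpha^{-1/p}\}$ for norm losses, with $\kappa_p$ explicit, and exactly $1-e^{-1}(1-\alpha)^{1-1/\alpha}$ for general convex losses. Examples show that the linear rate cannot be improved without conditions on both the model and the loss.
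\end{abstract}

\section{Introduction}

A decision-maker who relies on a data-driven risk assessment needs to know how often it falls far below the loss actually incurred. Since the action is chosen after the data are seen, the answer has to cover all actions at once. Since large underestimates do the most damage, it also matters how quickly their probability decays.

Inferential models (IMs; Martin and Liu, 2013) quantify uncertainty with imprecise probabilities that are calibrated in the frequentist sense. Martin, Prim and Williams (2021), henceforth MPW, assess an action by integrating its loss against a likelihood-based possibilistic IM. Their main result, Theorem~1, bounds by $\alpha$ the probability that some action is assessed at less than $\alpha$ times the assessment of an oracle, or of a more cautious quasi-oracle. This holds for every model and loss, but the decay is slow. It does not even imply that the ratio of true to assessed loss has a finite mean.

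The closest related guarantees are based on e-values. The e-posterior of Gr\"unwald (2023) uses a different assessment, for which this ratio has mean at most one. Andrews and Chen (2025) prove complete class theorems for such certificates and for fixed-level ones. Martin (2024) and Koning (2026) give further bounds that are uniform over actions. These guarantees hold for general losses, and Markov's inequality turns a bound on the mean into a tail bound that is again linear in $\alpha$. Raner (2026) uses Choquet integrals to compare the efficiency of IMs, which is a different question. We know of no earlier bound on the IM's assessment that decays faster than linearly.

The present paper gives such bounds, in finite samples and with no change to the IM or its assessment. The first key result, Theorem~\ref{thm:expfam}, concerns exponential families with a log-concave sufficient statistic, including gamma regression and Gaussian graphical models. It replaces the linear bound by an exponential one in each of the three forms of MPW's result. For the comparison with the oracle, the bound is also exponentially small in the dimension, whereas a Bayesian assessment can deteriorate as the dimension grows. The proof combines an inequality for the likelihood between the estimate and the truth with the recent solution of Bourgain's slicing problem (Klartag and Lehec, 2025).

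Section~\ref{S:group} turns to invariant models. Theorem~\ref{thm:group} gives an explicit, dimension-free bound, proved by taking a Minkowski average of dilated confidence sets. Theorem~\ref{thm:sharp} identifies the worst cases. Our results assume more than MPW's, and Section~\ref{S:why} shows that some such assumptions are unavoidable. The longer proofs are in the Appendix.

\section{Background}

\subsection{Possibilistic inferential models}

Let $X\sim\prob_\theta$, $\theta\in\TT$, have density $p_\theta$, and let $\hat\theta=\hat\theta_x$ be a maximum likelihood estimator. Put $W(x,\theta)=\log\{\sup_\vartheta p_\vartheta(x)/p_\theta(x)\}$. The IM's contour and its cuts are
\begin{equation}\label{eq:contour}
\pi_x(\theta)=\prob_\theta\{W(X,\theta)\ge W(x,\theta)\},\qquad C_s(x)=\{\theta:\pi_x(\theta)>s\}.
\end{equation}
The IM is \emph{valid}, meaning that $\prob_\theta\{\pi_X(\theta)\le s\}\le s$. An action $a$ with loss $\ell_a:\TT\to[0,\infty)$ is assessed by the Choquet integral
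\begin{equation}\label{eq:choquet}
\uPi_x\ell_a=\int_0^1\sup_{\theta\in C_s(x)}\ell_a(\theta)\,ds .
\end{equation}

\subsection{Reliability of risk assessments}

When $\theta$ is true, the oracle's assessment is $\ell_a(\theta)$ and the quasi-oracle's is
\[ L_a(x,\theta)=\sup\{\ell_a(\vartheta):\pi_x(\vartheta)\ge\pi_x(\theta)\}. \]
MPW use a strict inequality here; the weak one only makes our upper bounds stronger. Define
\[
\Ro=\inf_a\frac{\uPi_X\ell_a}{\ell_a(\theta)},\qquad
\Rq=\inf_a\frac{\uPi_X\ell_a}{L_a(X,\theta)},\qquad
\Rc=\inf_a\frac{\uPi_X\ell_a-\ell_a(\hat\theta)}{L_a(X,\theta)-\ell_a(\hat\theta)} .
\]
Actions with a zero denominator or an infinite assessment are omitted, and the ratios are taken to be measurable. Theorem~1 and Corollary~2 of MPW state that
\begin{equation}\label{eq:mpw}
\prob_\theta(\Rc\le\alpha)\le\alpha,\qquad \prob_\theta(\Rq\le\alpha)\le\alpha,\qquad \prob_\theta(\Ro\le\alpha)\le\alpha .
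\end{equation}

\subsection{Loss functions}

Let $\omega:(0,1]\to[0,1]$ be non-decreasing, with $\omega(1)=1$. A loss $\ell$ on a convex subset of $\RR^d$ has \emph{modulus} $\omega$ if
\begin{equation}\label{eq:modulus}
\sup_{0\le t\le\lambda}\ell\{\theta_0+t(\theta_1-\theta_0)\}\ge\omega(\lambda)\,\ell(\theta_1)
\quad\text{for all $\theta_0,\theta_1$ and $\lambda\in(0,1]$.}
\end{equation}
This is a weak form of the Remez-type conditions in Nazarov et al.\ (2003) and Fradelizi (2009). Every loss has the trivial modulus $1(\lambda=1)$. By Chebyshev's extremal inequality, a non-negative polynomial of degree $k$ has modulus $(\lambda/4)^k$ for $\lambda<1$.

Call $N:\RR^d\to[0,\infty)$ \emph{norm-like} if $N=\sup_j|A_j|$ for some family of affine functions $A_j$. For $p\ge1$, call $N^p$ a \emph{power loss of order $p$}. This covers $\|B\theta-b\|^p$ for every norm, matrix $B$ and vector $b$, all of which may be chosen as part of the action. An affine $A$ satisfies $\lambda A(\theta_1)=A\{\theta_0+\lambda(\theta_1-\theta_0)\}-(1-\lambda)A(\theta_0)$. Hence power losses of order $p$ have modulus
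\[ \omega_p(\lambda)=\{\lambda/(2-\lambda)\}^p . \]
Throughout, $T$ denotes a standard exponential variable and $\|\xi\|_p=(\E|\xi|^p)^{1/p}$.

\section{Risk assessment properties: exponential families}

\subsection{Setup}

Suppose that the model has a sufficient statistic $Y\in\RR^d$ with Lebesgue density
\[ f_\theta(y)=\exp\{\theta^\top y-\Lambda(\theta)\}\,g(y),\qquad \theta\in\TT=\{\theta:\Lambda(\theta)<\infty\}, \]
where $g$ is log-concave. We call this a \emph{log-concave exponential family}. Linear images of log-concave vectors are log-concave. So the class contains every full-rank canonical generalized linear model with known dispersion and log-concave Lebesgue densities for the responses. It also contains every centered Gaussian graphical model with more observations than variables, parametrized by the precision matrix. The sample size plays no further role.

Log-concave densities are bounded and have exponential tails, so $\TT$ is open. Almost every observation $y$ is interior to the support. For such $y$, the estimator $\hat\theta$ exists and $\E_{\hat\theta}Y=y$ (Barndorff-Nielsen, 1978, Ch.~9). The likelihood ratio statistic then has two representations:
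\begin{align}
W(y,\theta)&=-\inf_{v\in\RR^d}\log\E_\theta\,e^{v^\top(Y-y)},\label{eq:W1}\\
W(y,\hat\theta+v)&=\log\E_{\hat\theta}\,e^{v^\top(Y-y)}.\label{eq:W2}
\end{align}
The first says that $W(\cdot,\theta)$ is the Cram\'er transform of $f_\theta$. The right side of the second is convex in $v$, and is finite exactly when $\hat\theta+v\in\TT$.

We use the following facts about log-concave densities. They are essentially known; Appendix~\ref{A:lemma} gives sources and proofs.

\begin{lemma}\label{lem:lc}
There are universal constants $c_0\in(0,1]$ and $C_1\ge1$ such that the following holds. Let $Y$ have a log-concave density $f$ on $\RR^d$, and put
\[ D(y)=\log\{\|f\|_\infty/f(y)\},\qquad I(y)=-\inf_v\log\E\,e^{v^\top(Y-y)}. \]
\begin{itemize}
\item[(i)] $\E\,e^{tD(Y)}\le(1-t)^{-d}$ for $0\le t<1$.
\item[(ii)] If $\xi=v^\top(Y-\E Y)$ and $\|\xi\|_1\le1/C_1$, then $\log\E\,e^\xi\le C_1\|\xi\|_1^2$.
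\item[(iii)] $\prob\{I(Y)\ge c_0d\}\ge1/2$.
\item[(iv)] $\prob\{I(Y)>w_\eps\}\le\eps$ for $0<\eps<1$, where $w_\eps=3d\log(6d/\eps)$.
\end{itemize}
\end{lemma}

\subsection{Finite-sample reliability}

The proof of \eqref{eq:mpw} gains nothing from the cuts that miss the true parameter. But those cuts still extend part of the way toward it, and \eqref{eq:modulus} converts that distance into a fraction of the true loss. The following theorem quantifies this.

\begin{theorem}\label{thm:expfam}
There is a universal constant $c\in(0,1]$ such that the following holds for every log-concave exponential family, every $\theta\in\TT$ and every $\lambda\in(0,1]$. If each $\ell_a$ has modulus $\omega$, then
\begin{align}
\prob_\theta\{\Ro<\tfrac12\omega(\lambda)\}&\le\exp\{-d(c/\lambda-2)\},\label{eq:a}\\
\prob_\theta\{\Rq<\tfrac12\omega(\lambda)\}&\le6d\exp(-c/\lambda).\label{eq:b}
\end{align}
If each $\ell_a$ is a polynomial of degree at most two, then
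\begin{equation}\label{eq:c}
\prob_\theta\{\Rc<\tfrac12\lambda^2\}\le6d\exp\{-c/(d\lambda)\}.
\end{equation}
\end{theorem}

\begin{proof}
Fix $y$ interior to the support, and let $G=\{\vartheta\in\TT:W(y,\vartheta)\le c_0d\}$. Apply \eqref{eq:W1} and Lemma~\ref{lem:lc}(iii) to each $f_\vartheta$. This shows that $\pi_y\ge1/2$ on $G$. Since also $\pi_y(\hat\theta)=1$, formula \eqref{eq:choquet} gives
\begin{equation}\label{eq:core}
\uPi_y\ell\ge\tfrac12\sup_G\ell+\tfrac12\ell(\hat\theta)\quad\text{for every loss $\ell$.}
\end{equation}

\emph{Proof of \eqref{eq:a}.} Let $v=\theta-\hat\theta$, and let $D_\vartheta$ be the function $D$ associated with $f_\vartheta$. Whenever $g(y')>0$,
\[ e^{v^\top(y'-y)}=\frac{f_\theta(y')}{f_\theta(y)}\cdot\frac{f_{\hat\theta}(y)}{f_{\hat\theta}(y')}\le e^{D_\theta(y)}\,e^{D_{\hat\theta}(y')}. \]
Raise this to the power $t\in[0,\frac12]$ and integrate over $y'\sim f_{\hat\theta}$. By \eqref{eq:W2} and Lemma~\ref{lem:lc}(i),
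\begin{equation}\label{eq:segment}
W(y,\hat\theta+tv)\le tD_\theta(y)-d\log(1-t)\le t\{D_\theta(y)+2d\}.
\end{equation}
We prove \eqref{eq:a} with $c_0/2$ in place of $c$. We may assume $\lambda<c_0/4$, since otherwise the bound is at least one. If $D_\theta(y)\le d(c_0/\lambda-2)$, then \eqref{eq:segment} puts $\hat\theta+tv$ in $G$ for all $t\in[0,\lambda]$. Then \eqref{eq:modulus} and \eqref{eq:core} give $\Ro\ge\omega(\lambda)/2$. By Lemma~\ref{lem:lc}(i) with $t=1/2$ and Markov's inequality,
\[ \prob_\theta\{D_\theta(Y)>d(c_0/\lambda-2)\}\le2^d\exp\Bigl\{-d\Bigl(\frac{c_0}{2\lambda}-1\Bigr)\Bigr\}\le\exp\Bigl\{-d\Bigl(\frac{c_0}{2\lambda}-2\Bigr)\Bigr\}. \]

\emph{Proof of \eqref{eq:b}.} Let $\eps=6d\exp\{-c_0/(3\lambda)\}$, which we may assume is less than one. Then $\lambda w_\eps=c_0d$. By validity, $\pi_Y(\theta)>\eps$ with probability at least $1-\eps$. On this event, consider any $\vartheta$ with $\pi_y(\vartheta)\ge\pi_y(\theta)$. Lemma~\ref{lem:lc}(iv), applied to $f_\vartheta$, forces $W(y,\vartheta)\le w_\eps$. By convexity, $\hat\theta+t(\vartheta-\hat\theta)\in G$ for $t\in[0,\lambda]$. Hence $\uPi_y\ell_a\ge\omega(\lambda)\ell_a(\vartheta)/2$ for all $a$. Taking the supremum over $\vartheta$ gives $\Rq\ge\omega(\lambda)/2$.

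\emph{Proof of \eqref{eq:c}.} Now let $\eps=6d\exp\{-c_0/(12C_1d\lambda)\}$, again assumed less than one, so that $4\lambda w_\eps=c_0/C_1$. On the event $\pi_y(\theta)>\eps$, take $\vartheta$ as above, so that $W(y,\vartheta)\le w_\eps$. Put $v=\vartheta-\hat\theta$ and $\xi=v^\top(Y-y)$, with $Y\sim f_{\hat\theta}$. Since $\xi$ is centered, $\E\xi_+=\|\xi\|_1/2$. Jensen's inequality gives
\[ e^{w_\eps}\ge\E\,e^\xi\ge\E\,e^{\xi_+}-1\ge e^{\|\xi\|_1/2}-1 . \]
So $\|\xi\|_1\le2(w_\eps+1)\le4w_\eps$, that is, $\|\lambda\xi\|_1\le c_0/C_1$. By Lemma~\ref{lem:lc}(ii) and \eqref{eq:W2}, both points $\hat\theta\pm\lambda v$ belong to $G$. Write $\ell_a(\hat\theta+tv)-\ell_a(\hat\theta)=b_2t^2+b_1t$. Then \eqref{eq:core} gives
\[ \uPi_y\ell_a-\ell_a(\hat\theta)\ge\tfrac12(b_2\lambda^2+|b_1|\lambda)\ge\tfrac12\lambda^2\{\ell_a(\vartheta)-\ell_a(\hat\theta)\}. \]
Taking the supremum over $\vartheta$ gives $\Rc\ge\lambda^2/2$. All three claims therefore hold with $c=c_0/(12C_1)$.
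\end{proof}

For power losses, the comparison with \eqref{eq:mpw} is direct.

\begin{corollary}\label{cor:power}
In the setting of Theorem~\ref{thm:expfam}, let the $\ell_a$ be power losses of order $p$, and put $c'=c/4$. For $0<\alpha\le1$,
\[ \prob_\theta(\Ro\le\alpha)\le\exp\{-d(c'\alpha^{-1/p}-2)\},\qquad \prob_\theta(\Rq\le\alpha)\le6d\exp(-c'\alpha^{-1/p}). \]
Moreover, with $0/0=0$,
\begin{equation}\label{eq:evalue}
\E_\theta\Bigl\{\sup_a\frac{\ell_a(\theta)}{\uPi_X\ell_a}\Bigr\}\le\E\Bigl(\frac{2+T}{c'}\Bigr)^p .
\end{equation}
For quadratic losses, $\prob_\theta(\Rc\le\alpha)\le6d\exp(-c'\alpha^{-1/2}/d)$.
\end{corollary}

\begin{proof}
Take $\lambda=4\alpha^{1/p}$, with $p=2$ for the last claim. If $\lambda>1$, the bounds are trivial. Otherwise $\omega_p(\lambda)/2>\alpha$, and $\lambda^2/2>\alpha$ when $p=2$, so Theorem~\ref{thm:expfam} applies. Since $d\ge1$, the first bound shows that $(\Ro)^{-1/p}$ is stochastically no larger than $(2+T)/c'$. This gives \eqref{eq:evalue}.
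\end{proof}

By \eqref{eq:evalue}, the IM's assessment, multiplied by a constant depending only on $p$, has the expectation guarantee of the e-posterior (Gr\"unwald, 2023, Prop.~1). No such conclusion follows from \eqref{eq:mpw}.

\subsection{Examples}

\begin{ex}[The order $d\alpha^{-1/p}$ is optimal]
Let $X_1,\dots,X_d$ be independent exponential variables with rates $\theta_i$, so that $Y=-X$. Then $W(x,\vartheta)=\sum_i\psi(\vartheta_ix_i)$, where $\psi(r)=r-1-\log r\ge\max(0,r/2-1)$. The law of $V=W(X,\theta)$ is free of $\theta$. On $C_s(x)$, the function $W(x,\cdot)$ is at most the upper $s$-quantile of $V$. Also $\vartheta_1x_1\le2W(x,\vartheta)+2$. For the single loss $\ell(\vartheta)=|\vartheta_1|^p$, it follows that
\[ \uPi_x\ell\le x_1^{-p}\,\E(2V+2)^p\le(k_pd/x_1)^p,\qquad k_p=2\|\psi(T)\|_p+2 . \]
Since $\theta_1X_1$ is standard exponential, $\prob_\theta(\Ro\le\alpha)\ge\exp(-k_p\,d\,\alpha^{-1/p})$.
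\end{ex}

\begin{ex}[Comparison with Bayes]
Let $X\sim\mathsf N_d(\theta,I_d)$. An action is a unit vector $v$ together with a number $b$, and its loss is $(v^\top\theta-b)^2$. For $b=v^\top X$, the flat-prior Bayes assessment is $1$. If $v$ is parallel to $X-\theta$, the true loss is $\|X-\theta\|^2$. So the Bayes analogue of $\Ro$ is at most $1/\chi^2_d$, and tends to zero in probability as $d\to\infty$. By Corollary~\ref{cor:power}, the IM's ratio exceeds $(c'/3)^2$ with probability at least $1-e^{-d}$.
\end{ex}

\begin{ex}[Binomial]
The proof of \eqref{eq:b} also applies to MPW's binomial example, with the success probability as parameter. Here $W(x,\vartheta)$ is the Kullback--Leibler divergence $\mathrm{KL}(\prob_{x/n}\|\prob_\vartheta)$, which is convex in $\vartheta$. Chernoff's bound gives $\pi_x\le2e^{-W}$. The integer $x$ is a median of $\prob_{x/n}$ (Kaas and Buhrman, 1980). So for $\vartheta\ge x/n$, Pinsker's inequality gives
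\[ \pi_x(\vartheta)\ge\prob_\vartheta(X\le x)\ge\tfrac12-\{W(x,\vartheta)/2\}^{1/2}, \]
and the case $\vartheta\le x/n$ is symmetric. Thus $\pi_x\ge1/4$ wherever $W\le1/8$. For losses with modulus $\omega$, the same argument as before yields $\prob_\theta\{\Rq<\omega(\lambda)/4\}\le2e^{-1/(8\lambda)}$, for all $n$ and $\theta$.
\end{ex}

\section{Invariant decision problems}\label{S:group}

\subsection{Setup}

In invariant models, MPW (Sec.~5) compute the probability in \eqref{eq:contour} conditionally on an ancillary statistic. For this IM the constants can be made explicit, and heavy tails can be allowed.

A probability $\mu$ on $\RR^d$ has \emph{index} $\nu\in(0,\infty)$ if it has a density $f$ with $f^{-1/(d+\nu)}$ convex. It has index $\infty$ if it has a log-concave density. For example, Student's $t_\nu$ has index $\nu$.

\begin{asmp}
The losses depend on $\theta$ through a feature $\beta=\beta(\theta)\in\RR^d$, and are finite functions on $\RR^d$. There are a statistic $U$ and affine bijections $g_x$ of $\RR^d$ such that:
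\begin{itemize}
\item[A1.] Under every $\prob_\theta$, the conditional law of $Z=g_X(\beta(\theta))$, given $U=u$, is a probability $\mu_u$ of index $\nu$.
\item[A2.] For $0<s<1$, the set $K_s=g_x(\beta(C_s(x)))$ is convex, depends on $x$ only through $u=U(x)$, and satisfies $\mu_u(K_s)\ge1-s$.
\end{itemize}
\end{asmp}

Consider the linear model $X=M\beta+\sigma\xi$, where $M$ is $n\times d$ of rank $d$ and $\xi$ has a known log-concave density, positive at the origin. Appendix~\ref{A:linear} checks that the conditional IM satisfies A1--A2. The index is $\nu=\infty$ if $\sigma$ is known, and $\nu=n-d$ if $\sigma$ is unknown and $n>d$. The assumptions also hold, with $U$ constant, for the location model $X=\theta-Z$ whenever $Z$ has index $\nu$.

Two published inequalities are needed. Let $\mu$ have index $\nu$. First, by Borell (1975), non-empty convex sets $B_j$ and weights $w_j\ge0$ with sum one satisfy
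\begin{equation}\label{eq:borell}
\mu\Bigl(\sum_jw_jB_j\Bigr)\ge\min_j\mu(B_j),\qquad\text{and}\qquad \mu\Bigl(\sum_jw_jB_j\Bigr)\ge\prod_j\mu(B_j)^{w_j}\ \text{ if $\nu=\infty$.}
\end{equation}
For the second, put $S_\nu(t)=(1+t/\nu)^{-\nu}$, $S_\infty(t)=e^{-t}$ and $q_\nu=S_\nu^{-1}$. For convex $K$ and $\lambda\in(0,1]$, define the convex set
\[ K^\lambda=\{z_0+(z_1-z_0)/\lambda:z_0,z_1\in K\}. \]
The dilation inequality of Bobkov and Nazarov (2008) and Fradelizi (2009, Cor.~2), which extends Lov\'asz and Simonovits (1993) and Nazarov et al.\ (2003), states that
\begin{equation}\label{eq:dilation}
\mu(K)\ge1-s\quad\Longrightarrow\quad\mu(K^\lambda)\ge1-S_\nu\{q_\nu(s)/\lambda\}.
\end{equation}

\subsection{Risk assessments}

It is classical that \eqref{eq:dilation} gives tail bounds for a single function with a Remez property. Here we need one event that works for every loss and every level $s$ in \eqref{eq:choquet}. Intersecting the dilated cuts would cost a union bound. Averaging them loses no probability.

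\begin{theorem}\label{thm:group}
Assume A1--A2, and let each $\ell_a$ be convex with modulus $\omega$. Then, for all $\theta$ and $\eps\in(0,1)$,
\[ \prob_\theta\{\Ro<\Phi(\eps)\}\le\eps,\qquad\text{where}\quad\Phi(\eps)=\eps+\int_\eps^1\omega\Bigl(\frac{q_\nu(s)}{q_\nu(\eps)}\Bigr)\,ds . \]
\end{theorem}

\begin{proof}
Condition on $U=u$, write $\mu=\mu_u$, and work in the coordinate $z=g_x(\beta)$. The transformed losses may depend on $x$, but they are still convex with modulus $\omega$. We therefore treat all such functions $\ell$ at once. The assessment of $\ell$ is $\uPi\ell=\int_0^1h(s)\,ds$, where $h(s)=\sup_{K_s}\ell$ is non-increasing.

Fix an integer $k>1/\eps$. For $j=1,\dots,k-1$, put
\[ \lambda_j=\min\Bigl\{1,\frac{q_\nu(j/k)}{q_\nu(\eps)}\Bigr\},\quad B_j=(K_{j/k})^{\lambda_j},\quad \Phi_k=\frac1k\sum_j\omega(\lambda_j),\quad w_j=\frac{\omega(\lambda_j)}{k\Phi_k}. \]
Here $\Phi_k>0$ because $\lambda_1=1$. By A2 and \eqref{eq:dilation}, $\mu(B_j)\ge1-\eps$ for every $j$. By \eqref{eq:borell}, the set $B=\sum_jw_jB_j$ also has $\mu(B)\ge1-\eps$. This set does not depend on $\ell$.

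Each point of $B_j$ is the end of a segment whose initial fraction $\lambda_j$ lies in $K_{j/k}$. So \eqref{eq:modulus} gives $\omega(\lambda_j)\ell\le h(j/k)$ on $B_j$. For $z=\sum_jw_jz_j$ with $z_j\in B_j$, convexity gives
\[ \Phi_k\,\ell(z)\le\frac1k\sum_j\omega(\lambda_j)\ell(z_j)\le\frac1k\sum_jh(j/k)\le\uPi\ell . \]
Averaging over $u$, we get $\prob_\theta(\Ro<\Phi_k)\le\eps$. The $\Phi_k$ are Riemann sums of a bounded monotone function, and they converge to $\Phi(\eps)$. Fatou's lemma completes the proof.
\end{proof}

The trivial modulus gives $\Phi(\eps)=\eps$, which is MPW's oracle bound, so the integral is the gain. For power losses it has a simple lower bound.

\begin{corollary}\label{cor:group}
Under A1--A2, power losses of order $p$ satisfy
\[ \prob_\theta(\Ro<\alpha)\le S_\nu\{(\alpha^{-1/p}-1)/2\},\qquad0<\alpha<1 . \]
\end{corollary}

\begin{proof}
Let $t=(\alpha^{-1/p}-1)/2$ and $\eps=S_\nu(t)$. If $V$ has survival function $S_\nu$, then $\Phi(\eps)=\E\,\omega_p\{\min(1,V/t)\}$. Since $S_\nu(r)\ge e^{-r}$,
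\[ \E\min(1,V/t)\ge(1-e^{-t})/t\ge1/(1+t). \]
The function $\omega_p$ is increasing and convex, so $\Phi(\eps)\ge\omega_p\{1/(1+t)\}=\alpha$.
\end{proof}

For $\nu=\infty$, the left side of \eqref{eq:evalue} is therefore at most $\E(1+2T)^p$. This equals $3$ for $p=1$ and $13$ for $p=2$. With unknown scale, the failure probability is $O(\alpha^{(n-d)/p})$.

\subsection{Worst cases}

Lower bounds come from a one-sided version of the calculation in MPW's Theorem~4. Let $X=\theta-Z$, where $Z$ has density $f$, and let $\ell_a(\theta)=\phi(\theta-a)$. Suppose that, on $\{f>0\}$, the inequality $f(z')\le f(z)$ implies $\phi(z')\ge\phi(z)$. If $x+z\in C_s(x)$, then $\prob\{\phi(Z)\ge\phi(z)\}>s$, so $\phi(z)$ is at most the upper $s$-quantile of $\phi(Z)$. Taking $a=x$ and integrating over $s$ gives
\begin{equation}\label{eq:lower}
\prob_\theta(\Ro<\alpha)\ge\prob\{\alpha\,\phi(Z)>\E\phi(Z)\}.
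\end{equation}
For example, $Z\sim t_\nu$ and $\phi(z)=|z|^p$ show that the order $\alpha^{\nu/p}$ in Corollary~\ref{cor:group} is optimal when $p<\nu<\infty$. For $\nu=\infty$ much more can be said.

\begin{theorem}\label{thm:sharp}
Take suprema over all dimensions, all problems satisfying A1--A2 with $\nu=\infty$, all $\theta$, and all families of losses of the stated type.
\begin{itemize}
\item[(a)] For convex losses and every $\alpha\in(0,1)$,
\[ \sup\prob_\theta(\Ro<\alpha)=1-e^{-1}(1-\alpha)^{1-1/\alpha}. \]
\item[(b)] For power losses of order $p$, as $\alpha\to0$,
\[ \sup\prob_\theta(\Ro<\alpha)=\exp\{-(\kappa_p+o(1))\alpha^{-1/p}\},\qquad\kappa_p=\min_{b\in\RR}\|T-b\|_p . \]
In particular, $\kappa_1=\log2$ and $\kappa_2=1$.
\end{itemize}
Both statements remain true if only likelihood-based IMs in log-concave location models are allowed.
\end{theorem}

\begin{proof}
See Appendix~\ref{A:sharp}.
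\end{proof}

The value in (a) is $\alpha/2+O(\alpha^2)$, so convexity alone gains only a factor of about two. Its limit $1-1/e$ as $\alpha\to1$ is the constant in the centroid inequality of Gr\"unbaum (1960).

\section{Why these assumptions?}\label{S:why}

The first three examples below show that a linear rate returns when the condition on the loss or on the model is dropped. The fourth explains why Section~\ref{S:group} treats only the oracle.

\begin{ex}[Arbitrary losses]
Let $X\sim\mathsf N(\theta,1)$ and $\ell(\vartheta)=1(\vartheta=0)$. At $\theta=0$, the ratio $\Ro=\pi_X(0)$ is uniform, so \eqref{eq:mpw} is attained.
\end{ex}

\begin{ex}[Arbitrary location models]
Let $Z\sim(1-\eps)\mathsf N_d(0,\delta I_d)+\eps\,\mathsf N_d(0,I_d)$ and $\phi(z)=\|z\|^2$. Then $\E\phi(Z)\le(\eps+\delta)d$. If $\eps+\delta<\alpha$, then \eqref{eq:lower} gives $\liminf_{d\to\infty}\prob_\theta(\Ro<\alpha)\ge\eps$. So \eqref{eq:mpw} is optimal for squared error, even among spherically symmetric unimodal models.
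\end{ex}

\begin{ex}[Arbitrary exponential families]
Fix $\eps\le1/50$, and let $m$ be large. Let $\prob_\vartheta$ give the points $-m,0,1$ masses proportional to
\[ e^{-m(1+\vartheta)},\qquad\eps,\qquad(1-\eps-e^{-m})e^\vartheta . \]
For $\vartheta\ge-1+11\eps$ we have $p_\vartheta(1)\ge1-4\eps\ge e^{-5\eps}$. Hence, for $\vartheta\ge-1+22\eps$,
\[ W(0,\vartheta)\ge\log\frac{p_{\vartheta-11\eps}(0)}{p_\vartheta(0)}=11\eps+\log\frac{p_{\vartheta-11\eps}(1)}{p_\vartheta(1)}\ge6\eps>W(1,\vartheta), \]
and so $\pi_0(\vartheta)\le4\eps$. Uniformly in $\vartheta\le-1-22\eps$, we have $p_\vartheta(-m)\to1$ as $m\to\infty$. Then $W(-m,\vartheta)\to0$ and $W(0,\vartheta)\to\infty$, so $\pi_0(\vartheta)\le4\eps$ there too.

The loss $\ell(\vartheta)=\min(1,|\vartheta+1|)$ has modulus $\omega_1$, and these bounds give $\uPi_0\ell\le26\eps$. At $\theta=0$, the true loss is $1$ and $X=0$ has probability $\eps$. Thus $\prob_0(\Ro\le26\eps)\ge\eps$.
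\end{ex}

\begin{ex}[The quasi-oracle in location models]
Let $\eps+\eta^p<\alpha<1$, with $\eps,\eta>0$, and put $r=(1-\eps)^{1/d}$. Let $X=\theta-Z$, where $Z$ has log-concave density proportional to $e^{-V}$ on $\{z:\sum_i|z_i|\le1\}$, and
\[ V(z)=\max\Bigl\{0,\ d^{-2}(|z_1|-\eta),\ \sum_i|z_i|-r\Bigr\}. \]
As $d\to\infty$, $V\to0$ uniformly, so the law of $Z$ approaches the uniform law in total variation. Hence $\prob\{V(Z)>0\}$ and $\prob\{V(Z)>d^{-2}\}$ both tend to $\eps$.

Take $\ell_a(\theta)=|\theta_1-a|^p$ and $a=x_1$. Since $|z_1|>\eta$ implies $V(z)>0$, the assessment is at most $\eta^p+\prob\{V(Z)>0\}$. When $V(Z)>d^{-2}$, the point $x+(r,0,\dots,0)$ is more plausible than the truth, so $L_a\ge r^p\to1$. Therefore $\liminf_{d\to\infty}\prob_\theta(\Rq<\alpha)\ge\eps$. No dimension-free improvement for $\Rq$ is possible in this class.
\end{ex}

\section{Conclusion}

Validity alone makes a severe underestimate of the loss rare at a linear rate. With log-concavity and losses of power type, the same assessment is reliable at an exponential rate, uniformly over actions and over the choice of norm. In log-concave exponential families, the guarantee against the oracle strengthens as the dimension grows.

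Some questions remain. The constant $c$ in Theorem~\ref{thm:expfam} has not been optimized, and we do not claim that the dependence on $d$ in \eqref{eq:b} or \eqref{eq:c} is best possible. That theorem also measures the regularity of the loss in the natural parameter. Finally, discrete regression models such as logistic regression are not covered, and the three-point example shows that an extension to discrete families must use further structure.

\appendix
\section{Further technical details}

\subsection{Proof of Lemma~\ref{lem:lc}}\label{A:lemma}

\emph{(i)} This is a standard bound on the information content; see Fradelizi et al.\ (2016). Integrate $f\{(1-t)y+ty_0\}\ge f(y)^{1-t}f(y_0)^t$ over $y$. This gives $(1-t)^{-d}\ge f(y_0)^t\int f^{1-t}$. Now let $f(y_0)\to\|f\|_\infty$.

\emph{(ii)} Borell's moment inequality states that $\|\xi\|_k\le Ck\|\xi\|_1$ for $k\ge1$, with $C\ge1$ universal (Brazitikos et al., 2014, Thm.~2.4.6). Since $\E\xi=0$ and $k!\ge(k/e)^k$, we get $\E e^\xi\le1+\sum_{k\ge2}(Ce\|\xi\|_1)^k$. The claim follows with $C_1=2C^2e^2$.

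\emph{(iii)} For large $d$ we follow Brazitikos et al.\ (2024). The law of $I(Y)$ is unchanged by invertible affine maps, so assume that $Y$ has mean zero and identity covariance. There is then a universal $C\ge1$ such that
\[ \mathrm{vol}\{I\le t\}\le(C\sqrt{t/d})^d\quad(2\le t\le d),\qquad\|f\|_\infty\le C^d . \]
The first bound combines Theorem~2.1 and Propositions~2.2--2.3 of Brazitikos et al.\ (2024), and rests on Paouris (2006). The second is the slicing theorem of Klartag and Lehec (2025), which builds on Guan (2024).

Put $\gamma=1/(4C^4)$. If $d\ge2/\gamma$, the two bounds give $\prob\{I(Y)\le\gamma d\}\le2^{-d}$. Suppose instead that $d<2/\gamma$. The coordinate $Y_1$ is log-concave with variance one, so its density is at most $C$. Hence $|Y_1|\ge\eta:=1/(4C)$ with probability at least $1/2$. By (ii), $I(y)\ge t|y_1|-C_1t^2$ for $0\le t\le1/C_1$. Taking $t=\eta/(2C_1)$ gives $I(y)\ge\eta^2/(4C_1)$ whenever $|y_1|\ge\eta$. In both cases $c_0=\gamma\eta^2/(8C_1)$ works.

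\emph{(iv)} Upper bounds of order $d\log d$ for the Cram\'er transform appear in Giannopoulos and Tziotziou (2025) and Pafis (2026). Here is a direct proof of the form we need. Let $m=\E Y$, $\delta=\eps/(4d)$ and $K=\{D\le2d+2\log(2/\eps)\}$. By (i) with $t=1/2$, $\prob(Y\in K)\ge1-\eps/2$. Letting $t\to0$ in (i) gives $\E D(Y)\le d$, so $D(m)\le d$ by convexity. For $K'=(1-\delta)K+\delta m$, log-concavity gives
\[ \prob(Y\in K')\ge(1-\delta)^d\int_Kf^{1-\delta}f(m)^\delta\ge(1-\delta)^de^{-\delta d}\,\prob(Y\in K)\ge1-\eps . \]
Now let $y=(1-\delta)y'+\delta m$ with $y'\in K$. Substituting $Y=(1-\delta)y'+\delta z$, we get, for every $v$,
\begin{align*}
\E\,e^{v^\top(Y-y)}&\ge\delta^df(y')^{1-\delta}\int e^{\delta v^\top(z-m)}f(z)^\delta\,dz\\
&\ge\delta^de^{-(1-\delta)D(y')}\int e^{\delta v^\top(z-m)}f(z)\,dz\ \ge\ \delta^de^{-D(y')}.
\end{align*}
The last step uses Jensen's inequality. So $I\le d\log(4d/\eps)+2d+2\log(2/\eps)\le w_\eps$ on $K'$. \qed

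\subsection{The linear model satisfies A1--A2}\label{A:linear}

Let $f$ be the error density and $\tilde\beta$ the least squares estimator. In both cases below, the conditional contour is a function of $u$ and the pivot. The inequality $\mu_u(K_s)\ge1-s$ is then a consequence of conditional validity.

If $\sigma$ is known, take $\sigma=1$, $U=X-M\tilde\beta$ and $Z=\beta-\tilde\beta$. Then $\xi=U-MZ$, so $\mu_u$ has log-concave density proportional to $f(u-Mz)$. The likelihood is the same function of $z$. So $K_s$ is one of its superlevel sets, and is convex.

If $\sigma$ is unknown, put
\[ r=\|X-M\tilde\beta\|,\qquad U=(X-M\tilde\beta)/r,\qquad Z=(\beta-\tilde\beta)/r,\qquad V=r/\sigma . \]
Then $\xi=V(U-MZ)$. Polar coordinates in the residual space contribute a factor $v^{n-d-1}$, and the scaling of $z$ contributes $v^d$. So, given $U=u$, the pair $(Z,V)$ has density proportional to $v^{n-1}f\{v(u-Mz)\}$. Ball's theorem says that, for log-concave $f$ with $f(0)>0$, the function
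\[ y\mapsto\Bigl\{\int_0^\infty v^{n-1}f(vy)\,dv\Bigr\}^{-1/n} \]
is convex (Ball, 1988; Brazitikos et al., 2014, Sec.~2.5). Hence $\mu_u$ has index $n-d$.

The likelihood is proportional to $v^nf(vu-Mw)$, where $w=vz$. This is log-concave in $(v,w)$. So $K_s$ is the image of a convex set under the perspective map $(v,w)\mapsto w/v$, and is convex. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{A:sharp}

For the upper bounds, condition on $U$ as in the proof of Theorem~\ref{thm:group} and treat the whole class of losses at once. Both classes are invariant under affine changes of coordinates.

\medskip\noindent\emph{Part (a), upper bound.} Let $B=k^{-1}\sum_{j=1}^kK_{j\alpha/k}$. For $z\in B$ and any convex loss $\ell$,
\[ \alpha\,\ell(z)\le\frac\alpha k\sum_{j=1}^kh(j\alpha/k)\le\uPi\ell . \]
By \eqref{eq:borell}, as $k\to\infty$,
\[ \mu(B)\ge\prod_{j=1}^k(1-j\alpha/k)^{1/k}\to\exp\Bigl\{\frac1\alpha\int_0^\alpha\log(1-s)\,ds\Bigr\}=e^{-1}(1-\alpha)^{1-1/\alpha}. \]

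\medskip\noindent\emph{Part (a), lower bound.} Let $f(z)\propto e^{-\|z\|}$ on the Euclidean unit ball. Put $b=-\log(1-\alpha)$, and take the convex function $\phi(z)=\{b-d(1-\|z\|)\}_+$. The variable $d(1-\|Z\|)$ has density proportional to $(1-t/d)^{d-1}e^{t/d}$ on $(0,d)$, so it converges in law to $T$. Hence $\E\phi(Z)\to\E(b-T)_+=b-\alpha$. The right side of \eqref{eq:lower} therefore tends to
\[ \prob\{T<b-(b-\alpha)/\alpha\}=1-e^{-1}(1-\alpha)^{1-1/\alpha}. \]

\medskip\noindent\emph{Part (b), lower bound.} Let $b\ge0$ attain $\kappa_p$. Take $\phi(z)=|z_1-b|^p$, and let $f(z)\propto e^{-|z_1-b|/d}$ on the simplex $\{z\ge0:\sum_iz_i\le d\}$. Then $Z_1$ has density proportional to $(1-t/d)^{d-1}e^{-|t-b|/d}$ on $(0,d)$. As $d\to\infty$, it converges to $T$ in law and in all moments. By \eqref{eq:lower}, the supremum is at least $\exp(-b-\kappa_p\alpha^{-1/p})$.

\medskip\noindent\emph{Part (b), upper bound.} We first bound the tail of a single norm-like function, and then reduce the whole class to finitely many of them. For $m\ge1$, put
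\[ \kappa_{p,m}=\min_b\Bigl(\int_0^m|t-b|^pe^{-t}\,dt\Bigr)^{1/p}. \]
The minimizers stay bounded, because the integral over $(0,1)$ is at most $\kappa_p^p$ at a minimizer. By dominated convergence, $\kappa_{p,m}\to\kappa_p$ as $m\to\infty$. For the Euclidean norm and $p=2$, a bound like the following is in Lov\'asz and Vempala (2007).

\begin{lemma}\label{lem:single}
If $\mu$ is log-concave, $N$ is norm-like and $\int N^p\,d\mu\le1$, then
\[ \mu(N\ge t)\le2\exp\{-\kappa_{p,m}(t-e^m)\}\qquad\text{for all $t$ and all $m\ge1$.} \]
\end{lemma}

\begin{proof}
We may assume $t>e^m$. First let $\xi$ be a non-degenerate log-concave real variable with $\|\xi\|_p\le1$. Its survival function is log-concave, so $\xi$ has the law of $H(T)$ for an increasing concave function $H$. Let $\sigma$ be the left derivative of $H$ at $m$. On $(0,m]$ the slope of $H$ is at least $\sigma$, so $|H(r)|\ge\sigma|r-b|$ there for some $b\in[0,m]$. Hence $\sigma\kappa_{p,m}\le1$. Markov's inequality gives $H(m)\le e^m$. By concavity, $H(r)\le e^m+r/\kappa_{p,m}$ for all $r>0$. Thus
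\begin{equation}\label{eq:oned}
\prob(\xi>t)\le\exp\{-\kappa_{p,m}(t-e^m)\}.
\end{equation}
This is trivially true for degenerate $\xi$ as well.

Next let $\mu$ be supported on a line, and write $N=\sup_j|A_j|$. On that line, each set $\{\pm A_j>t\}$ is empty or an open half-line, and its measure obeys \eqref{eq:oned}. Half-lines pointing the same way are nested. So $\mu(N>t)$ is at most twice the bound in \eqref{eq:oned}. By continuity of that bound, so is $\mu(N\ge t)$.

Finally we use the localization theorem of Fradelizi and Gu\'edon (2004). It implies the following, for bounded upper semicontinuous $\phi_1,\phi_2$ on a compact convex set. Among log-concave probabilities on that set with $\int\phi_1\,d\mu\ge0$, the supremum of $\int\phi_2\,d\mu$ is attained by one supported on a segment or a point. Taking $\phi_1=1-N^p$ and $\phi_2=1(N\ge t)$ proves the lemma for compactly supported $\mu$. In general, condition $\mu$ on a ball $B$, apply the result to $\mu(B)^{1/p}N$, and let $B$ increase to $\RR^d$.
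\end{proof}

Let $\mathcal N$ be the set of norm-like $N$ with $\uPi N^p\le1$. By homogeneity, $\Ro<\alpha$ implies that $N(Z)>\alpha^{-1/p}$ for some $N\in\mathcal N$.

Fix an even integer $k$. For $N\in\mathcal N$ and $j=1,\dots,k-1$, let $r_j$ be $\sup_{K_{j/k}}N$ rounded up to a multiple of $1/k$. Call $r=(r_j)$ the \emph{type} of $N$. The cuts are nested, so $k^{-1}\sum_j\sup_{K_{j/k}}N^p\le1$. It follows that
\[ r_j\le k,\qquad r_{k/2}\le3,\qquad\frac1k\sum_jr_j^p\le(1+1/k)^p . \]
In particular, there are at most $(k^2+1)^k$ types.

Let $N_r$ be the pointwise supremum of all members of $\mathcal N$ of type $r$. Then $N_r\le r_j$ on $K_{j/k}$. By \eqref{eq:modulus}, $N_r\le6/\lambda$ on $(K_{1/2})^\lambda$. These dilates exhaust $\RR^d$, because $K_{1/2}$ has non-empty interior. So $N_r$ is finite, and hence norm-like.

Under $\mu$, the upper $s$-quantile of $N_r$ is at most $r_j$ for $s\ge j/k$, by A2. For $s<1/k$ it is at most $6\log_2(1/s)$, by \eqref{eq:dilation} applied to $K_{1/2}$ with $\lambda=1/\log_2(1/s)$. Therefore
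\[ \int N_r^p\,d\mu\le\gamma_k^p:=(1+1/k)^p+\int_0^{1/k}\{6\log_2(1/s)\}^p\,ds, \]
and $\gamma_k\to1$. Apply Lemma~\ref{lem:single} to each $N_r/\gamma_k$, and take a union bound over types:
\[ \prob_\theta(\Ro<\alpha)\le2(k^2+1)^k\exp\{-\kappa_{p,m}(\alpha^{-1/p}/\gamma_k-e^m)\}. \]
The right side depends on neither the model nor the dimension. Hence
\[ \limsup_{\alpha\to0}\,\alpha^{1/p}\log\sup\prob_\theta(\Ro<\alpha)\le-\kappa_{p,m}/\gamma_k . \]
Letting $k,m\to\infty$ completes the proof. \qed

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrews, I. and Chen, J. (2025). Certified decisions. arXiv:2502.17830.

Ball, K. (1988). Logarithmically concave functions and sections of convex sets in $\RR^n$. \emph{Studia Math.}, 88:69--84.

Barndorff-Nielsen, O. (1978). \emph{Information and Exponential Families in Statistical Theory}. Wiley.

Bobkov, S. and Nazarov, F. (2008). Sharp dilation-type inequalities with a fixed parameter of convexity. \emph{J. Math. Sci.}, 152:826--839.

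Borell, C. (1975). Convex set functions in $d$-space. \emph{Period. Math. Hungar.}, 6:111--136.

Brazitikos, S., Giannopoulos, A., and Pafis, M. (2024). Half-space depth of log-concave probability measures. \emph{Probab. Theory Related Fields}, 188. Numbering as in arXiv:2201.11992.

Brazitikos, S., Giannopoulos, A., Valettas, P., and Vritsiou, B.-H. (2014). \emph{Geometry of Isotropic Convex Bodies}. American Mathematical Society.

Fradelizi, M. (2009). Concentration inequalities for $s$-concave measures of dilations of Borel sets and applications. \emph{Electron. J. Probab.}, 14. Numbering as in arXiv:0807.0080.

Fradelizi, M. and Gu\'edon, O. (2004). The extreme points of subsets of $s$-concave probabilities and a geometric localization theorem. \emph{Discrete Comput. Geom.}, 31:327--335.

Fradelizi, M., Madiman, M., and Wang, L. (2016). Optimal concentration of information content for log-concave densities. In \emph{High Dimensional Probability VII}. Birkh\"auser.

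Giannopoulos, A. and Tziotziou, N. (2025). Moments of the Cram\'er transform of log-concave probability measures. arXiv:2503.19528.

Gr\"unbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. \emph{Pacific J. Math.}, 10:1257--1261.

Gr\"unwald, P. (2023). The e-posterior. \emph{Philos. Trans. Roy. Soc. A}, 381. arXiv:2301.01335.

Guan, Q. (2024). A note on Bourgain's slicing problem. arXiv:2412.09075.

Kaas, R. and Buhrman, J. (1980). Mean, median and mode in binomial distributions. \emph{Statist. Neerlandica}, 34:13--18.

Klartag, B. and Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. \emph{Geom. Funct. Anal.}, 35. arXiv:2412.15044.

Koning, N. (2026). The E-measure. arXiv:2604.20788.

Lov\'asz, L. and Simonovits, M. (1993). Random walks in a convex body and an improved volume algorithm. \emph{Random Structures Algorithms}, 4:359--412.

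Lov\'asz, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. \emph{Random Structures Algorithms}, 30:307--358.

Martin, R. (2024). Regularized e-processes: anytime valid inference with knowledge-based efficiency gains. arXiv:2410.01427.

Martin, R. and Liu, C. (2013). Inferential models: a framework for prior-free posterior probabilistic inference. \emph{J. Amer. Statist. Assoc.}, 108:301--313.

Martin, R., Prim, S.-N., and Williams, J. (2021). Decision-making with possibilistic inferential models. arXiv:2112.13247, revised version.

Nazarov, F., Sodin, M., and Volberg, A. (2003). The geometric Kannan--Lov\'asz--Simonovits lemma, dimension-free estimates for the distribution of the values of polynomials, and the distribution of the zeros of random analytic functions. \emph{St. Petersburg Math. J.}, 14:351--366.

Pafis, M. (2026). Cram\'er transform, half-space depth and threshold phenomena for convex bodies. arXiv:2608.29972.

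Paouris, G. (2006). Concentration of mass on convex bodies. \emph{Geom. Funct. Anal.}, 16:1021--1049.

Raner, M. (2026). Efficiency of valid inferential models: Choquet-risk optimal possibility measures, and direct comparisons. arXiv:2606.30229.

\endgroup
\end{document}
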